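# Minimum Depth and Minimum Width at Once: Zero-Padded ReLU Convolutional Networks on Finely Sampled One-Dimensional Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider zero-padded convolutional networks with kernel size three, mapping $c_x$ channels of length $d\ge4$ to $c_y$ channels. They are known to be universal with $d-1$ layers if the number of channels is unlimited, and with $c_x+c_y+2$ channels if the depth is unlimited. We limit both resources, for one-dimensional ReLU networks with unrestricted real weights. We show that $d-1$ layers with $\max(c_x,c_y)$ channels approximate every continuous operator on a compact set of continuous signals, with an error that tends to zero as the number $d$ of samples grows. This fails with one channel fewer, and it fails with a fixed fraction fewer layers. For maps that are Lipschitz in the partial sums of the input and in the output position, we also determine the worst-case error up to constant factors, for large $d$ and every depth and width polynomial in $d$.

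**Keywords:** Convolutional Neural Network, Universal Approximation, Zero Padding, Depth–Width Trade-off

## 1. Introduction

Fully convolutional networks (Long et al., 2015) return an array of the same spatial size as their input, usually by padding each layer with zeros. Their data are typically samples of a continuous signal. Two numbers describe the size of such a convolutional neural network (CNN): its depth, and its width, which is the largest number of channels in a hidden layer.

Hwang and Kang (2022) showed that zero padding makes these networks universal. For kernel size three and length $d\ge4$, they proved that the minimum depth is $d-1$ and that width $c_x+c_y+2$ suffices. Each result spends the other resource freely. Their shallow network has unboundedly many channels, and their narrow network uses about $d$ layers for every term in the expansion of every matrix it needs.

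We ask whether one network can be economical in both respects. For fixed $d$, no ReLU architecture of fixed size is universal, so we ask what happens as the sampling becomes finer. The hardest case is $c_x=c_y=1$. A single channel must then carry information in both directions at almost one position per layer, detect where it is, and compute. We show that it can do all three.

Our contributions, for one-dimensional ReLU networks with kernel size three and unrestricted weights, are the following.

- Networks of depth $N_d$ and width $c_d$ approximate all continuous operators on compact sets of continuous signals, as $d\to\infty$, exactly when $\liminf N_d/d\ge1$ and eventually $c_d\ge\max(c_x,c_y)$ (Theorem 10). Thus the two minima are attained together.
- On the whole input cube, consider maps that are Lipschitz in the partial sums of the input and in the output position. For large $d$ and networks of polynomial size, the worst-case error at depth $N$ has order $(1-N/d)_++1/\log d$ if the width is at least $\max(c_x,c_y)$, and order $1$ otherwise (Theorem 9).
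- In particular, for scalar signals, a one-channel network with $4(d-1)$ parameters approximates this class as well as any such network of polynomial size, up to a constant factor.

## 2. Related Works

Fully connected networks are universal at bounded depth (Leshno et al., 1993) and at bounded width (Hanin and Sellke, 2017; Kidger and Lyons, 2020). Hanin and Sellke also showed that a ReLU network must be wider than its input. Hence, for fixed $d$, a CNN with $c_x$ channels is not universal at any depth. When $c_x\ge c_y$, our networks have exactly this width.

The closest work is that of Hwang and Kang (2022), whose architecture we use. Stier (2026) converts shallow wide networks, including CNNs, into deeper narrow ones. Cai and Tai (2026) approximate diffeomorphisms by zero-padded convolutional flows with a fixed number of channels and no limit on the number of steps. For periodic padding, Petersen and Voigtlaender (2020) and Li, Lin and Shen (2022) approximate equivariant maps, the latter with a constant number of channels and unlimited depth.

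For operators, Yu et al. (2021) obtain bounded width with fully connected layers of unlimited depth. Franco et al. (2022) and Raonić et al. (2023) use convolutional architectures with further operations and with channel counts that may grow with the accuracy. We know of no earlier result that attains the least depth and the least width together.

Several of our tools are known. Zhou (2020) factored long filters into short ones and used large biases to keep ReLU linear, in networks whose signal length grows with depth. Lemma 1 adapts this to a fixed length. Lemma 2 rests on a theorem of Barnard et al. (1991). The filter in Lemma 3 is of the classical frequency-sampling type. Proposition 6 follows the VC-dimension argument of Yarotsky (2017), and logarithmic lower bounds for Lipschitz operators are known in other settings (Lanthaler, 2024). The main new step is the construction in Proposition 7.

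## 3. Notation and Definition

Superscripts index channels and subscripts index positions. We write $[a..b]$ for an interval of integers, $e_i$ for a standard basis vector, $\mathbf 1$ for the vector of ones, and $\mathbf 1_B$ for an indicator. Put $\sigma(t)=t_+=\max(t,0)$, $c_*=\max(c_x,c_y)$ and $Q=[-1,1]^{c_x\times d}$.

- **Filter:** A filter of radius $R$ is a real Laurent polynomial $w=\sum_{|k|\le R}w_kz^k$, whose outer coefficients may vanish. We extend $h\in\mathbb R^d$ by zero and identify it with $\sum_ih_iz^i$. Multiplication is then convolution: $(w*h)_i=\sum_kw_kh_{i-k}$. The zero padding convolution $w\circledast h$ is the restriction of $w*h$ to $[1..d]$.

- **Convolutional Neural Network:** A layer has the form $(Cx)^\mu=\sum_\nu w^{\mu\nu}\circledast x^\nu+\beta^\mu\mathbf 1$, with filters of radius one. For $N\ge2$, the set $\Sigma(N,c)$ consists of the maps
$$C_N\circ\sigma\circ\cdots\circ\sigma\circ C_1:\mathbb R^{c_x\times d}\to\mathbb R^{c_y\times d}$$
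with at most $c$ channels in each hidden layer. It increases with $N$, since an identity layer can follow any ReLU.

- **Cost:** A map on a compact set has *cost $N$ with $c$ channels* if it is a uniform limit of maps $\sigma\circ C_N\circ\cdots\circ\sigma\circ C_1$ whose layers have at most $c$ output channels. Uniform limits preserve cost, and one-channel maps can run side by side on separate channels. Costs add under composition: approximate the outer map first, and use the Lipschitz constant of its approximant to choose the accuracy for the inner map.

- **Partial-Sum Norm:** For $h\in\mathbb R^d$ and $x\in\mathbb R^{c_x\times d}$, put
$$S_t(h)=\frac1d\sum_{i\le t}h_i,\qquad \|x\|_\square=\max_{\nu,t}|S_t(x^\nu)|.$$

- **Sampling:** For $u\in C([0,1],\mathbb R^c)$, the array $u_{(d)}\in\mathbb R^{c\times d}$ has entries $u^\nu(i/(d+1))$.

## 4. Main Theorem

### 4.1 Problem Formulation

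For a compact set $K\subset Q$, let $\mathrm{Lip}(K)$ be the set of maps $f:K\to[-1,1]^{c_y\times d}$ satisfying
$$|f^\mu_i(x)-f^\mu_j(x')|\le\|x-x'\|_\square+|i-j|/d .$$
By summation by parts, this class contains discretized integral operators with $C^1$ kernels, after a scaling independent of $d$. The inputs need not be smooth, and no equivariance is assumed. Section 4.3 studies the worst-case error
$$E(K;N,c)=\sup_{f\in\mathrm{Lip}(K)}\ \inf_{g\in\Sigma(N,c)}\ \sup_{x\in K}\|f(x)-g(x)\|_\infty .$$

Next, let $\mathcal K\subset C([0,1],\mathbb R^{c_x})$ be compact and let $G:\mathcal K\to C([0,1],\mathbb R^{c_y})$ be continuous. Put
$$E_d(G;N,c)=\inf_{g\in\Sigma(N,c)}\ \sup_{u\in\mathcal K}\|G(u)_{(d)}-g(u_{(d)})\|_\infty .$$
A sequence $(N_d,c_d)$ is *universal at high resolution* if $E_d(G;N_d,c_d)\to0$ for all such $\mathcal K$ and $G$. Section 4.4 characterizes these sequences.

### 4.2 Lemmas

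Large biases keep ReLU linear, but with zero padding they create disturbances that travel inward from both ends. The first lemma makes these disturbances negative, so that the last ReLU removes them.

**Lemma 1** *Let $1\le R<d/2$ and $\beta\in\mathbb R$, and let $w$ be a filter of radius $R$ with $w_{-R},w_R\ge0$. On any compact subset of $\mathbb R^d$, the map*
$$h\mapsto\mathbf 1_{[R+1..d-R]}\,\sigma(w*h+\beta)$$
*has cost $R+1$ with one channel.*

**Proof** By adding $\epsilon(z^R+z^{-R})$ and letting $\epsilon\downarrow0$, we may assume $w_{\pm R}>0$. The polynomial $z^Rw$ is then positive at $0$ and near $\pm\infty$. It therefore has an even number of positive zeros and an even number of negative zeros, counted with multiplicity. Pair conjugate zeros, and pair real zeros of equal sign. This gives $w=v_1\cdots v_R$, where $v_\ell$ has radius one and its coefficients $v_\ell^\pm$ of $z^{\pm1}$ are positive. Let $T_\ell$ be the matrix of $h\mapsto v_\ell\circledast h$.

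Give layer $0$ the filter $1$ and bias $\gamma_0$. For $\ell\in[1..R]$, give layer $\ell$ the filter $v_\ell$ and bias $\gamma_\ell-v_\ell(1)\gamma_{\ell-1}$, with $\gamma_R=\beta$. If all earlier pre-activations are nonnegative, that of layer $\ell$ is $p_\ell+\gamma_\ell\mathbf 1$, where
$$p_0=h,\qquad p_\ell=T_\ell p_{\ell-1}-\gamma_{\ell-1}(v_\ell^+e_1+v_\ell^-e_d).$$
Consequently,
$$p_R=T_R\cdots T_1h-\sum_{\ell=1}^R\gamma_{\ell-1}\zeta_\ell,\qquad \zeta_\ell=T_R\cdots T_{\ell+1}(v_\ell^+e_1+v_\ell^-e_d).$$
Put $j=R+1-\ell$. The vector $\zeta_\ell$ is supported in $[1..j]\cup[d+1-j..d]$. Its entries at $j$ and $d+1-j$ are the positive numbers $v_\ell^+\cdots v_R^+$ and $v_\ell^-\cdots v_R^-$.

For $\ell=1,\dots,R$ in turn, choose $\gamma_{\ell-1}$ so large that, on the compact set,

- $p_{\ell-1}+\gamma_{\ell-1}\mathbf 1\ge0$, and
- $p_R+\beta\mathbf 1$ is negative at $j$ and $d+1-j$.

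Later choices affect neither condition. The output therefore vanishes outside $[R+1..d-R]$. Inside this interval every $\zeta_\ell$ vanishes, and $T_R\cdots T_1h=w*h$ because these positions do not see the padding within $R$ steps. $\blacksquare$

Lemma 1 erases both ends of the array, so it cannot produce the final output. For that purpose we use the following theorem of Barnard et al. (1991): *if a polynomial with nonnegative coefficients has a non-real zero, then some conjugate pair of its non-real zeros can be divided out so that the quotient has nonnegative coefficients.*

**Lemma 2** *Let $1\le R<d/2$ and $\beta\in\mathbb R$, and let $w$ be a filter of radius $R$ with nonnegative coefficients. On any compact set of nonnegative vectors supported in $[R+1..d-R]$, the map $h\mapsto\sigma(w\circledast h+\beta\mathbf 1)$ has cost $R$ with one channel.*

**Proof** As before, assume $w_{\pm R}>0$. Apply the quoted theorem repeatedly to $z^Rw$ until only real zeros remain. These are negative and even in number, so they form quadratic factors with positive coefficients. List those factors first, followed by the removed factors in reverse order of removal.

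We obtain $w=v_1\cdots v_R$ with factors of radius one, and every partial product $v_1\cdots v_\ell$ has nonnegative coefficients. Thus $(v_1\cdots v_\ell)*h$ is nonnegative and supported in $[1..d]$, so neither truncation nor ReLU changes it. Use these filters, with bias $\beta$ in the last layer and zero in the others. $\blacksquare$

The next lemma stores the coarse content of almost the whole input in a few adjacent entries.

**Lemma 3** *Let $J,R\ge1$, $n=2J+1$ and $L=2R+n\le d$. There is a filter $w$ of radius $R$, with $w_{\pm R}>0$ and $\sum_k|w_k|=1$, that has the following property. For any $n$ consecutive positions in $[R+1..d-R]$ and any $t\in[1..d]$, a fixed linear combination $\tilde S_t(h)$ of the entries of $w*h$ at these positions satisfies*
$$|\tilde S_t(h)-S_t(h)|\le\frac{d-L}{d}+\frac1{\sqrt J}\qquad\text{for all }h\in[-1,1]^d .$$

**Proof** Let $\omega=e^{2\pi\mathrm i/L}$ and
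$$\kappa(z)=\frac{z^L-1}{\prod_{|j|\le J}(z-\omega^j)}=\sum_{k=0}^{2R}\kappa_kz^k .$$
This polynomial is real, and $\kappa_0=\kappa_{2R}=1$. Let $w$ be the normalized positive multiple of $z^R\kappa(1/z)$.

Suppose the positions start at $i_0$, and let $W\subset[1..d]$ be the interval of length $L$ starting at $i_0-R$. Identify a polynomial $p$ of degree less than $L$ with the functional $h\mapsto\sum_kp_kh_{i_0-R+k}$. The $n$ given entries are then multiples of $\kappa,z\kappa,\dots,z^{n-1}\kappa$. For $|j|\le J$, their complex span contains
$$\frac{z^L-1}{z-\omega^j}=\omega^{-j}\sum_{k=0}^{L-1}\omega^{-jk}z^k .$$

Let $\chi\in\mathbb R^W$ be the indicator of $W\cap[1..t]$, and let $\tilde\chi$ be its orthogonal projection onto the frequencies $|j|\le J$. The vector $\tilde\chi$ is real, so $\tilde S_t(h)=\langle\tilde\chi,h|_W\rangle/d$ is a real linear combination of the given entries. For $0<|j|<L/2$, the unnormalized Fourier coefficient of $\chi$ has modulus at most $1/|\sin(\pi j/L)|\le L/(2|j|)$. Parseval's identity gives $\|\chi-\tilde\chi\|_2^2\le L/(2J)$.

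By the Cauchy–Schwarz inequality, replacing $\chi$ with $\tilde\chi$ contributes at most $J^{-1/2}$ to the error. The positions outside $W$ contribute at most $(d-L)/d$. $\blacksquare$

We compute on short groups of entries, each marked by one tall entry. Fix $m\ge1$, and put $I=[-m..m]\setminus\{0\}$ and $r=2m(m+1)$. We call the elements of $I$ *slots*. For a height $P$, a spacing $s\in\{1,2m+1\}$ and nonnegative $\xi,\xi'\in\mathbb R^I$, define a *packet* and a pair of packets at positions $a<b$ by
$$\pi_s(\xi)=P+\sum_{k\in I}\xi_kz^{sk},\qquad [\xi\mid\xi']_s=z^a\pi_s(\xi)+z^b\pi_s(\xi').$$

**Lemma 4** *Assume $b=d+1-a$, $a\ge2r+2$, $b-a>4r$ and $\{s,s'\}=\{1,2m+1\}$. Let $A\in\mathbb R^{I\times I}$ have entries of modulus at most $1/2$, let $\beta\in\mathbb R^I$, and let $\xi,\xi'$ range over a compact set of nonnegative vectors. For all sufficiently large $P$, the map*
$$[\xi\mid\xi']_s\mapsto[\sigma(A\xi+\beta)\mid\sigma(A\xi'+\beta)]_{s'}$$
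*has cost $r+2$ with one channel.*

**Proof** The integers $s'l-sk$, for $k,l\in[-m..m]$, are distinct and have modulus at most $r$. Put
$$w=2+\sum_{l\in I}(1+\beta_l/P)z^{s'l}+\sum_{l,k\in I}A_{lk}z^{s'l-sk}.$$
We have $(w*\pi_s(\xi))_i=Pw_i+\sum_k\xi_kw_{i-sk}$. This equals $2P$ at $i=0$, and $P+(A\xi+\beta)_l$ at $i=s'l$. At every other position $w_i\le1/2$, so for large $P$ the value is at most $P/2+2\|\xi\|_1<P$. Hence
$$\sigma(w*\pi_s(\xi)-P)=\pi_{s'}(\sigma(A\xi+\beta)).$$
The two convolved packets are supported within $2r$ of $a$ and $b$, so they do not meet. Apply Lemma 1 with $R=r+1$. Both new packets lie in $[R+1..d-R]$. $\blacksquare$

### 4.3 The Approximation Error at Given Depth and Width

We begin with the obstructions. The first proposition holds for every activation function.

**Proposition 5**

1. *If $N<d$, then $E(Q;N,c)\ge(d-N-1)/d$.*
2. *There are $\gamma>0$, $d_0$, and a pair $(\mathcal K,G)$ as in Section 4.1, depending only on $c_x,c_y$, such that $E(Q;N,c)\ge\gamma$ and $E_d(G;N,c)\ge\gamma$ for all $N$, all $c<c_*$ and all $d\ge d_0$.*

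**Proof** For the first claim, let every entry of $f(x)$ be $S_d(x^1)$. Take the two inputs that vanish on $[1..N+1]$ and equal $+1$, respectively $-1$, elsewhere. A network gives them the same output at position $1$, while their target values are $\pm(d-N-1)/d$.

For the second claim, let $\mathcal P$ be the space of $c_*$-tuples of polynomials $t(1-t)p(t)$ with $\deg p<3c_*$. It has dimension $3c_*^2$. Let $\mathcal S$ be its unit sphere in the supremum norm.

These polynomials vanish at $0$ and $1$, which correspond to the padded positions. A layer without bias therefore sends their samples to samples of polynomials of degree less than $3c_*+2$. If the layer has fewer than $c_*$ output channels, its output vanishes under at most
$$(c_*-1)(3c_*+2)=3c_*^2-c_*-2\tag{1}$$
linear conditions on $\mathcal P$.

**Case 1.** $c_*=c_x$. By (1), for every network $g$ there is $u\in\mathcal S$ with $g(u_{(d)})=g(0)$. On $\mathcal K=\mathcal S\cup\{0\}$, the operator with constant output $\|u\|_\infty$ thus has error at least $1/2$. The map with all entries equal to $\|x\|_\square$ belongs to $\mathrm{Lip}(Q)$ and has error at least $\min_{u\in\mathcal S}\|u_{(d)}\|_\square/2$. By uniform convergence of Riemann sums and compactness, this minimum has a positive limit.

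**Case 2.** $c_*=c_y$. The transpose of the linear part of the last layer is again a layer. Apply (1) to it, and add the $c_y$ conditions that each channel of $u_{(d)}$ sums to zero. For every network $g$, we obtain $u\in\mathcal S$ with $\langle u_{(d)},g(x)\rangle=0$ for all $x$.

Fix a basis $(u_k)$ of $\mathcal P$, and put $G(s)=\sum_ks^{k-1}u_k$ on the constant signals $s\in[-1,1]$. By compactness,
$$\min_{u\in\mathcal S}\max_s|\langle u,G(s)\rangle_{L^2}|>0.$$
On the other hand,
$$\tfrac1d|\langle u_{(d)},G(s)_{(d)}\rangle|\le c_y\|G(s)_{(d)}-g(s_{(d)})\|_\infty .$$
The left side converges uniformly to $|\langle u,G(s)\rangle_{L^2}|$, which bounds $E_d$ from below. A fixed positive multiple of $x\mapsto G(S_d(x^1))_{(d)}$ belongs to $\mathrm{Lip}(Q)$, which gives the other bound. $\blacksquare$

**Proposition 6** *There is $C=C(c_x,c_y)$ with the following property. If $K\subset Q$ contains more than $CN^2c^4d$ points at mutual $\|\cdot\|_\square$-distance at least $\epsilon\in(0,2]$, then $E(K;N,c)\ge\epsilon/2$.*

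**Proof** A class of binary functions with $k$ real parameters, computable by at most $t$ arithmetic operations and comparisons, has VC dimension at most $4k(t+2)$ (Goldberg and Jerrum, 1995; Anthony and Bartlett, 1999, Theorem 8.4). For the sign of one output entry of our networks, $k=O(Nc^2)$ and $t=O(Nc^2d)$. Hence some assignment of signs $s_v$ to the given points $v$ is realized by no network.

Let every entry of $f(x)$ equal $\sum_vs_v(\epsilon/2-\|x-v\|_\square)_+$. Then $f\in\mathrm{Lip}(K)$, and an approximation with error below $\epsilon/2$ would realize those signs. $\blacksquare$

We now give the construction. About half of its layers gather the input near the center, a few evaluate a fully connected network there, and the rest spread the result over the array.

**Proposition 7** *Let $q\ge1$ be an integer, and let the compact set $K\subset Q$ be covered by $M$ closed $\|\cdot\|_\square$-balls of radius $1/q$ with centers in $K$. Put $m=4c_xc_yq^2M$, and assume $d\ge3000\,q\,m^3$. Then every $f\in\mathrm{Lip}(K)$ is approximated on $K$ within $20/q$ by a CNN of width at most $c_*$ and depth at most $d-d/(30q)$.*

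**Proof** Put $\theta=d/(2q+1)$, so that $\theta\ge1000m^3$. Choose an integer $a$ such that, with $b=d+1-a$,
$$\theta/5\le\Delta:=b-a\le\theta/4 .$$
Then $a\ge(q+3/8)\theta$. Since $m\ge4$, we have $r\le m^3$, and the conditions on $a,b$ in Lemma 4 hold. Put $J=q^2$ and $n=2J+1$, and note that $c_xn\le m$.

We first describe the output we aim for. Let $\rho=\lfloor\theta\rfloor$. For $j\in[1..2q]$, define centers $y_j$, weights $\alpha_j$ and blocks $B_j=[y_j-\rho..y_j+\rho]$ by
$$\begin{aligned}y_j&=j(\rho+\tfrac12)+\tfrac12,&\alpha_j&=1-y_j/d&&(j\text{ odd}),\\ y_j&=d+1-y_{2q+1-j},&\alpha_j&=y_j/d&&(j\text{ even}).\end{aligned}$$
Then $|y_j-j\theta|\le q$. The odd blocks tile $[1..d]$ from the left and miss at most $2\theta$ positions at the right end. The even blocks do the same from the right. At position $i$, the odd and even blocks therefore contribute weights within $2\theta/d$ of $1-i/d$ and $i/d$, respectively. Thus
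$$\Big|\sum_{j:\,i\in B_j}\alpha_j-1\Big|\le\frac2q\qquad\text{for all }i\in[1..d].\tag{2}$$
We will compute approximately $\alpha_j(1+f^\mu_{y_j}(x))$ and spread this value over $B_j$.

**Step 1. Gathering the input.** Take $w$ from Lemma 3 with $R=a-1$. Here $d-L=\Delta+1-n$ lies between $0$ and $d/q$, so the error in that lemma is at most $2/q$. Put $\lambda^\nu=w*x^\nu$, whose entries lie in $[-1,1]$. For a parameter $H\ge1$, apply Lemma 1 to each input channel with bias $H^2$. At cost $a$, we obtain
$$h^\nu=\mathbf 1_{[a..b]}(H^2+\lambda^\nu).$$

**Step 2. Cutting out two packets.** Let $D_k=2-z^k-z^{-k}$. For $k\le m+1$, the restriction of $D_k*\mathbf 1_{[a..b]}$ to $[a..b]$ is the indicator of its first $k$ and last $k$ positions. Put $I_\nu=[(\nu-1)n+1..\nu n]$ and
$$\Phi_\nu=D_{\nu n+1}-D_{(\nu-1)n+1}+2\cdot\mathbf 1_{\{\nu=1\}}D_1 .$$
On $[a..b]$, the sequence $\Phi_\nu*\mathbf 1_{[a..b]}$ equals $1$ on $(a+I_\nu)\cup(b-I_\nu)$. If $\nu=1$, it equals $2$ at $a$ and $b$. It is zero at the remaining positions.

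Apply Lemma 1 to $h^\nu$ with $R=m+2$, filter $1+\Phi_\nu/H$ and bias $2-H^2-H$. The pre-activation is $-H^2+O(H)$ outside $[a..b]$. At $i\in[a..b]$, it is
$$2+\lambda_i^\nu+H\big((\Phi_\nu*\mathbf 1_{[a..b]})_i-1\big)+O(1/H),$$
uniformly in $x$. Use two more layers to add the channels and clip the sum at a height $P\ge3$, by means of $\min(t,P)=\sigma(P-\sigma(P-t))$ for $t\ge0$.

As $H\to\infty$, the result converges uniformly to $[\xi\mid\xi']_1$, where
$$\xi_k=2+\lambda^\nu_{a+k},\qquad\xi'_{-k}=2+\lambda^\nu_{b-k}\qquad(k\in I_\nu),$$
and all other slots are zero. Therefore, for every $P\ge3$, the map $x\mapsto[\xi\mid\xi']_1$ has cost $a+m+5$ with $c_x$ channels. Notice that $\xi_{-1}=\xi'_1=0$, while $\xi_1,\xi'_{-1}\ge1$.

**Step 3. Evaluating the target.** Let $V$ be the set of centers of the cover, and let $t_l=\lceil ld/q\rceil$ for $l\in[1..q]$. By Lemma 3, affine functions of the positive slots of $\xi$ give estimates $\tilde S_{t_l}(x^\nu)$ with error at most $2/q$. So do affine functions of the negative slots of $\xi'$. Using the first family for $j\le q$ and the second for $j>q$, put
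$$F_j^\mu=\min_{v\in V}\Big(f^\mu_{y_j}(v)+\max_{\nu,l}\big|\tilde S_{t_l}(x^\nu)-S_{t_l}(v^\nu)\big|\Big).$$
This is an approximate form of the extension formula of McShane (1934). Every $t\in[1..d]$ is within $d/q$ of some $t_l$, so the inner maximum is within $4/q$ of $\|x-v\|_\square$. With the exact norm in its place, the minimum would lie between $f^\mu_{y_j}(x)$ and $f^\mu_{y_j}(x)+2/q$. Hence
$$|F_j^\mu-f^\mu_{y_j}(x)|\le6/q.\tag{3}$$
Put $\psi_j^\mu=\alpha_j\sigma(1+F_j^\mu)$.

Both packets must undergo the same computation. Regard $F^\mu_j$ as a function of a vector $\eta\in\mathbb R^I$, through the affine functions above. Choose distinct slots $k(\mu,j)$, and define $\phi:\mathbb R^I\to\mathbb R^I$ by
$$\phi_{k(\mu,j)}(\eta)=\begin{cases}\sigma\big(\alpha_j(1+F_j^\mu(\eta))-\Lambda\eta_{-1}\big)&j\le q,\\ \sigma\big(\alpha_j(1+F_j^\mu(\eta))-\Lambda\eta_{1}\big)&j>q,\end{cases}$$
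with zero in the other slots. Take $\Lambda$ large. For $j\le q$, slot $k(\mu,j)$ then holds $\psi_j^\mu$ in $\phi(\xi)$ and zero in $\phi(\xi')$. For $j>q$, the roles are reversed.

Each argument of $\sigma$ in this definition is a minimum of $M$ maxima of $2c_xq$ affine functions. In total, $m$ affine functions occur. A fully connected network can carry each intermediate value $s$ as $(\sigma(s),\sigma(-s))$ and perform one comparison per layer, using
$$\max(s,t)=s+\sigma(t-s),\qquad\min(s,t)=s-\sigma(s-t).$$
Since $|I|=2m$, the map $\phi$ is a composition of an even number, at most $2m$, of maps $\eta\mapsto\sigma(A\eta+\beta)$ on $\mathbb R^I$. By positive homogeneity, we may make every matrix entry at most $1/2$ in modulus, provided that we compute $\tau\phi$ for some $\tau>0$.

Apply Lemma 4 to these layers, alternating the two spacings. For all large $P$, we obtain $[\tau\phi(\xi)\mid\tau\phi(\xi')]_1$ at cost at most $2m(r+2)$. Fix such a $P$ that also exceeds twice every resulting slot value.

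**Step 4. Spreading the result.** Use one layer to copy the state to $c_y$ channels. Put $o_j=a$ for $j\le q$ and $o_j=b$ for $j>q$. On channel $\mu$, use the nonnegative filter
$$w^\mu=\sum_{j=1}^{2q}z^{y_j-o_j}\big(1+\tfrac12z^{-k(\mu,j)}\big)$$
and the bias $-P$. We have $y_1\le y_j\le a$ for $j\le q$, and the other centers are symmetric to these. Hence $w^\mu$ has radius $R=a-y_1+m$. The state is supported in $[a-m..b+m]$, which lies in $[R+1..d-R]$ because $y_1\ge2m+1$. So Lemma 2 applies, at cost $R$.

The convolution is a sum of $4q$ translates of expressions $(1+\frac12z^{-k})\pi_1(\eta)$, each of radius $2m$. Their centers are $y_j$ and $y_j+\Delta$ for $j\le q$, and $y_j$ and $y_j-\Delta$ for $j>q$. Since $\theta-2q-2\Delta\ge\Delta$, these centers are at least $\Delta>4m$ apart. The supports are therefore disjoint.

Each expression equals $P+\eta_k/2$ at its center and is less than $P$ elsewhere. By Step 3, $\eta_k$ equals $\tau\psi_j^\mu$ at the center $y_j$, and it vanishes at the shifted center. Channel $\mu$ thus becomes $\frac\tau2\sum_j\psi_j^\mu e_{y_j}$.

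This vector is supported in $[\rho+1..d-\rho]$. Apply Lemma 2 again, with filter $\frac2\tau\sum_{|k|\le\rho}z^k$ and bias zero, at cost $\rho=y_1-1$. A final layer without activation subtracts $1$ and gives
$$\sum_j\psi_j^\mu\mathbf 1_{B_j}-\mathbf 1.\tag{4}$$

**Step 5. Error and depth.** For $i\in B_j$, the bound (3) and the Lipschitz condition give
$$|\sigma(1+F_j^\mu)-(1+f_i^\mu(x))|\le7/q.$$
Each position lies in at most two blocks. Together with (2), this shows that (4) is within $14/q+4/q$ of $f^\mu(x)$. Since (4) is a uniform limit of networks, some network has error at most $20/q$.

Every hidden layer has at most $c_*$ channels. The depth is at most
$$(a+m+5)+2m(r+2)+1+(a-y_1+m)+(y_1-1)+1 .$$
Since $2a=d+1-\Delta$, this equals
$$d-\Delta+4m^3+4m^2+6m+7\le d-\theta/5+6m^3\le d-\theta/10\le d-\frac d{30q}.\qquad\blacksquare$$

**Remark 8** The two packets sit at the points reached by the influence of the two boundaries, and each serves the half of the output on its own side. No information has to cross the gap between them. The $\Delta$ layers saved in this way pay for the whole nonlinear computation.

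The three propositions determine the error on the cube.

**Theorem 9** *Fix $c_x,c_y$ and $p\ge1$. For all sufficiently large $d$, all $2\le N\le d^p$ and all $1\le c\le d^p$, ReLU networks satisfy*
$$E(Q;N,c)\asymp\begin{cases}1&\text{if }c<\max(c_x,c_y),\\[4pt] \Big(1-\dfrac Nd\Big)_++\dfrac1{\log d}&\text{if }c\ge\max(c_x,c_y).\end{cases}$$
*The implied constants depend only on $c_x,c_y,p$. The upper bounds also hold without the restriction $N,c\le d^p$.*

**Proof** The zero network gives $E\le1$, so Proposition 5 settles the case $c<c_*$. Let $c\ge c_*$ and $\delta=(1-N/d)_+$.

For the lower bound, take $n\le d$ consecutive blocks of length $\lfloor d/n\rfloor$. Consider the $2^n$ inputs whose first channel is constantly $+1$ or $-1$ on each block, with all other entries zero. At the end of the first block where two of them differ, their partial sums differ by at least $1/n$. Apply Proposition 6 with the least $n$ such that $2^n>CN^2c^4d$. This $n$ is $O(\log d)$, so $E\gtrsim1/\log d$. Proposition 5 also gives $E\ge\delta-1/d$, and the lower bound follows.

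For the upper bound, we first cover $Q$. Suppose $d\ge4q$, and put $t_l=\lceil ld/(4q)\rceil$ for $l\in[0..4q]$. Label $x$ by the integers $\lfloor4qS_{t_l}(x^\nu)\rfloor$. In each channel, these start at zero and change by at most $2$ at each step. Hence there are at most $5^{4c_xq}$ labels. Inputs with equal labels are within $3/(4q)$ of each other, so Proposition 7 can be used with $M\le5^{4c_xq}$.

Its hypothesis then holds for all integers $1\le q\le\gamma\log d$, for some $\gamma=\gamma(c_x,c_y)>0$. Choose
$$q=\big\lfloor\min\{\gamma\log d,\ 1/(30\delta)\}\big\rfloor,$$
with $1/0=\infty$. If $q\ge1$, the network has depth at most $(1-\delta)d\le N$ and error at most $20/q=O(\delta+1/\log d)$. If $q=0$, the bound $E\le1$ suffices. $\blacksquare$

The slow rate comes from the size of the cube. If $K$ is covered by $O(q^k)$ balls of radius $1/q$, uniformly in $d$, then Proposition 7 gives $E(K;d-1,c_*)=O(d^{-1/(3k+7)})$.

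### 4.4 The Minimum Depth and Width for the Universal Property at High Resolution

On a compact set of continuous signals, the Lipschitz assumption can be dropped.

**Theorem 10** *For ReLU networks, a sequence $(N_d,c_d)$ is universal at high resolution if and only if*
$$\liminf_{d\to\infty}N_d/d\ge1\qquad\text{and}\qquad c_d\ge\max(c_x,c_y)\ \text{ for all large }d.$$
*In particular, depth $d-1$ with width $\max(c_x,c_y)$ is universal at high resolution.*

**Proof** The condition on the width is necessary by Proposition 5. Suppose that $N_d\le(1-2\eta)d$ for some $\eta>0$ and infinitely many $d$. Take $\mathcal K=\{0,u\}$, where $u\ne0$ is supported in $[1-\eta,1]$, and let $G(0)=0$ and $G(u)=1$. For all large such $d$, the first output position cannot distinguish the two inputs. The error is then at least $1/2$.

Conversely, assume both conditions, and fix $\mathcal K$, $G$ and $\epsilon>0$. By rescaling the first layer, we may assume that $\mathcal K$ lies in the unit ball. For integrable $u$, put $\|u\|_\square=\max_{\nu,t}|\int_0^tu^\nu|$. This norm is dominated by the supremum norm, so the two induce the same topology on the compact set $\mathcal K$. Thus $(u,t)\mapsto G(u)^\mu(t)$ is continuous on $\mathcal K\times[0,1]$ for the metric $\|u-u'\|_\square+|t-t'|$.

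Lipschitz functions are dense among the continuous functions on a compact metric space, and they extend to any larger metric space (McShane, 1934). We therefore obtain functions $\Gamma^\mu$ on $L^1([0,1],\mathbb R^{c_x})\times[0,1]$ such that
$$|\Gamma^\mu(u,t)-G(u)^\mu(t)|\le\epsilon\qquad\text{on }\mathcal K\times[0,1].$$
After truncation, they are bounded by some $\Lambda>0$ and are $\Lambda$-Lipschitz for this metric.

For $x\in Q$, let $\bar x$ be the step function with value $x_i$ on $((i-1)/d,i/d]$. Since $\|\bar x\|_\square=\|x\|_\square$, the map
$$f_i^\mu(x)=\Lambda^{-1}\Gamma^\mu\big(\bar x,i/(d+1)\big)$$
belongs to $\mathrm{Lip}(Q)$. By equicontinuity, $\overline{u_{(d)}}\to u$ uniformly over $\mathcal K$. Rescaling the last layer gives
$$E_d(G;N_d,c_d)\le\epsilon+o(1)+\Lambda E(Q;N_d,c_d).$$
The last term tends to zero by Theorem 9, and $\epsilon$ was arbitrary. $\blacksquare$

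**Remark 11** Theorem 10 and the upper bounds of Theorem 9 also hold for any continuous activation $\tilde\sigma$ such that $\tilde\sigma(Ht)/H\to t_+$ locally uniformly as $H\to\infty$. Examples are softplus, ELU, GELU and SiLU. The factors $H$ and $1/H$ can be absorbed into adjacent layers, and the necessity proof does not use the activation.

## 5. Conclusion

For finely sampled one-dimensional signals, a zero-padded ReLU network can have asymptotically minimal depth and minimal width together. On the Lipschitz class studied here, polynomially many further layers or channels improve the worst-case error by at most a constant factor. Our construction uses very large biases and ill-conditioned filters, so it gives no guarantee of numerical stability or trainability. Bounded weights and higher spatial dimensions remain open, and our factorization of filters is specific to one variable.
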